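# Multiplier Methods with Bounded Penalty Parameters: Superlinear Convergence for Subanalytic Data and for Directionally Differentiable Derivatives

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two rules for choosing the multiplier estimates in the augmented Lagrangian method are proposed. Both give superlinear convergence with bounded penalty parameters, without second derivatives or constraint qualifications. The first rule converges R-superlinearly from nearby multipliers if the data are continuous and subanalytic, the augmented Lagrangian has a saddle point on a ball, and the subproblems are minimized over this ball. No second-order condition or error bound is required. The second rule uses one localized subproblem per iteration and a sufficiently large fixed penalty. It converges locally Q-superlinearly if the derivatives are Lipschitzian and directionally differentiable at the solution, and the multiplier either satisfies the second-order sufficient condition or is noncritical and strictly complementary. For merely Lipschitzian derivatives, it is shown that no deterministic rule using only local information at the subproblem solutions can guarantee superlinear convergence with bounded penalties.

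**Keywords:** mathematical programming problem, augmented Lagrangian, multiplier method, superlinear convergence, critical multiplier, subanalytic function.

## 1. INTRODUCTION. MULTIPLIER METHODS WITH BOUNDED PENALTY PARAMETERS

Our subject is the problem

$$f(x)\to\min,\quad h(x)=0,\quad g(x)\le 0, \tag{1.1}$$

with $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$, and $g:\mathbb R^n\to\mathbb R^m$. Put $\nu=l+m\ge1$, $G=(h,g)$, $y=(\lambda,\mu)$, $Y=\mathbb R^l\times\mathbb R^m_+$, and $L(x,y)=f(x)+\langle y,G(x)\rangle$. Norms are Euclidean, $P_S$ is the projector onto $S$, and $\nabla$ is the gradient in $x$. For differentiable data, the Karush–Kuhn–Tucker (KKT) system reads

$$\nabla L(x,y)=0,\qquad \rho(x,y):=\|y-P_Y(y+G(x))\|=\|(h(x),\min\{\mu,-g(x)\})\|=0 .$$

Let $\bar x$ be a stationary point, $M$ its set of multipliers, and $\bar y=(\bar\lambda,\bar\mu)\in M$. Let $A$ be the set of active inequalities, and split it into $A_+=\{i\in A\mid\bar\mu_i>0\}$ and $A_0=A\setminus A_+$. Put $J=G'(\bar x)$ and

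$$T=\{(\lambda,\mu)\mid \mu_i\ge0\ (i\in A_0),\ \mu_i=0\ (i\notin A)\}.$$

The critical cone is $C=\{\xi\mid\langle\eta,J\xi\rangle\le0\ \forall\eta\in T\}$, and its polar is $C^\circ=J^{\mathrm T}T$. If the derivatives are Lipschitzian near $\bar x$, let $\mathcal H$ be the Clarke differential [1] of $\nabla L(\cdot,\bar y)$ at $\bar x$. The second-order sufficient condition is

$$\langle H\xi,\xi\rangle>0\quad\forall H\in\mathcal H,\ \forall\xi\in C\setminus\{0\}. \tag{1.2}$$

We call $\bar y$ *noncritical* if it has the weaker property

$$H\in\mathcal H,\quad \xi\in C,\quad -H\xi\in C^\circ,\quad \langle H\xi,\xi\rangle=0\quad\Longrightarrow\quad\xi=0. \tag{1.3}$$

For $c>0$ and $v\in\mathbb R^\nu$, the augmented Lagrangian is (see [2])

$$L_c(x,v)=\min\Big\{f(x)+\langle v,u\rangle+\frac c2\|u\|^2\ \Big|\ u=(u_h,u_g),\ u_h=h(x),\ u_g\ge g(x)\Big\}. \tag{1.4}$$

The minimum is attained at $u=(y-v)/c$, where

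$$y=P_Y(v+cG(x)), \tag{1.5}$$

and $\nabla L_c(x,v)=\nabla L(x,y)$ for differentiable data. A *multiplier step from $v$* finds a minimizer or a stationary point $x$ of $L_c(\cdot,v)$ and computes $y$ by (1.5). The classical method makes the next step from $v=y$.

For Lipschitzian derivatives, Izmailov and Kurennoy [3, Theorem 2] proved local linear convergence of this method under the linear independence constraint qualification and the strong form of (1.2). The rate is superlinear if the penalty parameters $c_k$ tend to infinity. Constraint qualifications were removed in [4] for twice differentiable data and in [5] for Lipschitzian derivatives. In [6], second-order sufficiency was replaced by noncriticality, together with strict complementarity if inequalities are present. Composite problems are treated in [7, 8].

The superlinear estimates in these papers rely on $c_k\to\infty$, and hence on increasingly ill-conditioned subproblems. Newton and quasi-Newton multiplier updates [9–11] avoid this, but their theory requires second derivatives, linear independence (or its conic analogue), and second-order sufficiency. We keep the subproblems unchanged and the penalties bounded, and alter only the choice of $v$.

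In Section 3, the data are continuous and subanalytic, and we assume that

$$\bar x\in X \text{ is feasible},\qquad L_c(x,\bar y)\ge f(\bar x)\quad\forall x\in X, \tag{1.6}$$

for a closed ball $X$, some $\bar y\in\mathbb R^\nu$, and some $c>0$. The method starts near $\bar y$ and minimizes the subproblems over $X$ with the penalties $c$ and $2c$. We prove that its error after $k$ subproblems is eventually at most $\exp(-\exp(\beta k^{1/(2\nu)}))$ for some $\beta>0$. The saddle point condition (1.6) follows from (1.2), but it allows critical multipliers and nonisolated solutions.

In Section 4, we return to Lipschitzian derivatives and assume either (1.2), or (1.3) with $A_0=\varnothing$. A rule that repeats a suitably chosen earlier step retains the local linear estimate of [3] for large penalties. If the derivatives are directionally differentiable at $\bar x$, the primal-dual sequence converges Q-superlinearly even when the penalty is constant. Section 5 shows that neither subanalyticity in the first result nor directional differentiability in the second can simply be omitted.

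The first result follows from a general fact about convex subanalytic functions, given in Section 2. The closest results we know for nonsmooth problems without second derivatives concern one variable [12, 13], equations with additional differentiability or structure [13, 14], and sharp minima [15].

## 2. ABSTRACT SCHEME FOR CONVEX SUBANALYTIC FUNCTIONS

"Subanalytic" means globally subanalytic. This class includes semialgebraic functions and restrictions of analytic functions to closed balls. We use the following facts (see [16]).

- **(S1)** The class is closed under first-order definitions, including minimization, one-sided differentiation, and pointwise limits. It admits subanalytic selections.
- **(S2)** Subanalytic subsets of $\mathbb R$ are finite unions of points and intervals, and subanalytic functions of one variable are piecewise monotone. In a subanalytic family, the number of pieces is uniformly bounded.
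- **(S3)** Near $0+$ or $+\infty$, a subanalytic function of one variable either vanishes or is asymptotic to $at^p$ with $a\ne0$ and $p$ rational.
- **(S4)** If $F\ge0$ is continuous and subanalytic on a compact set and has a nonempty zero set $Z$, then $\operatorname{dist}(x,Z)\le KF(x)^\gamma$ for some $K,\gamma>0$.

Our first lemma says that the members of a subanalytic family are close to power functions at all but a few scales. It is akin to the preparation theorem of [17], but we prove it directly.

**Lemma 1.** *Let $\{\psi_\pi\}$ be a subanalytic family of convex functions on $[0,\infty)$ with $\psi_\pi(0)=0$ and $\psi_\pi(t)>0$ for $t>0$. Then there are a finite set $\mathcal P\subset[1,\infty)$ and an integer $K$ such that, for all $\pi$ and all $\delta\in(0,1/2]$, the set*

$$S_\pi(\delta)=\Big\{t>0\ \Big|\ \sup_{0\le\sigma\le1}\Big|\frac{\psi_\pi(\sigma t)}{\psi_\pi(t)}-\sigma^p\Big|>\delta\quad\forall p\in\mathcal P\Big\}$$

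*is covered by $K$ intervals of the form $[t',\delta^{-K}t']$.*

**Proof.** By convexity, $e_\pi(t)=\psi_\pi(t)/(t\psi'_\pi(t+))\in(0,1]$. By (S2), the total variation of $e_\pi$ is bounded uniformly in $\pi$. Moreover,

$$\frac{\psi_\pi(\sigma t)}{\psi_\pi(t)}=\exp\Big(-\int_\sigma^1\frac{ds}{s\,e_\pi(st)}\Big),\qquad 0<\sigma\le1. \tag{2.1}$$

Let $\mathcal B$ be the set of $\beta\in[0,1]$ such that, for every $R\ge2$, there are $\pi$ and $t$ with $|e_\pi-\beta|\le1/R$ on $[t/R,t]$. This set is subanalytic. Given $\beta\in\mathcal B$, select $\pi$ and $t$ subanalytically in $R$.

If $\beta=0$, then (2.1) with $\sigma=1/2$ is a positive subanalytic function of $R$ bounded by $2^{-R}$, contrary to (S3). Thus $\beta>0$, and (2.1) tends to $\sigma^{1/\beta}$ as $R\to\infty$. This limit is subanalytic, so $\beta$ is rational. By (S2), $\mathcal B$ is finite. Put $\mathcal P=\{1/\beta\mid\beta\in\mathcal B\}$.

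Let $\Gamma(\delta)\ge1$ be the supremum of $t''/t'$ over all $\pi$ and all $[t',t'']\subset S_\pi(\delta)$. Suppose that $\Gamma(\delta)=\infty$. By the bound on the variation, there are intervals $[t_i/i,t_i]\subset S_{\pi_i}(\delta)$ on which $e_{\pi_i}$ oscillates by at most $1/i$. Along a subsequence, $e_{\pi_i}(t_i)\to\beta$, and then $\beta\in\mathcal B$. The corresponding functions (2.1) tend to $\sigma^{1/\beta}$. They are monotone and the limit is continuous, so the convergence is uniform on $[0,1]$. This contradicts $t_i\in S_{\pi_i}(\delta)$.

Hence $\Gamma$ is finite, nonincreasing, and subanalytic. By (S3), $\Gamma(\delta)\le\delta^{-K}$ on $(0,1/2]$ for large $K$. By (S2), the number of components of $S_\pi(\delta)$ is uniformly bounded. $\square$

We now describe a one-dimensional search with a tolerance $\Delta>0$. It uses approximate values $\tilde F$ of a function $F:\mathbb R\to\mathbb R$ and maintains a bracket, initially $[-1,1]$. A *test* at a point $s$ of the current bracket intersects the bracket with $[s-\Delta,\infty)$ if $\tilde F(s+\Delta)<\tilde F(s-\Delta)$, and with $(-\infty,s+\Delta]$ otherwise. Tests at points outside the current bracket are skipped.

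While the bracket $[a,b]$ has length $\ell>16\Delta$, the search performs the following cycle. It first tests the midpoint. Then, for each $\tau=\tau_j:=2^{-2^j}$, $j=0,1,\dots$, with $\tau\ell\ge8\Delta$, it does the following, with $a,b,\ell$ taken from the start of the cycle.

1. For $i=1,2,3$, put $s_i^+=b+i\ell$, $s_i^-=a-i\ell$, and
$$F_i^\pm=\tilde F(s_i^\pm),\qquad D_i^\pm=\frac{\tilde F(s_i^\pm\pm\tau^2\ell)-F_i^\pm}{\pm\tau^2\ell}.$$
2. For each sign, solve the linear system
$$F_i^\pm=\zeta_0+D_i^\pm(\zeta_1s_i^\pm-\zeta_2),\qquad i=1,2,3, \tag{2.2}$$
and take $\zeta_2/\zeta_1$ as a prediction. A third prediction is the abscissa at which the two lines $F_1^\pm+D_1^\pm(s-s_1^\pm)$ meet. Undefined predictions are discarded.
3. For each prediction $\hat s$, test the points $\hat s\pm\tau\ell/4$.

The search returns the midpoint of the final bracket and the value of $\tilde F$ there. All evaluations lie in $[-8,8]$. System (2.2) fits Euler's identity for a power function with unknown center and exponent, in the spirit of Aitken's extrapolation.

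**Lemma 2.** *Let $F$ belong to a subanalytic family of strictly convex functions that attain their minima. Suppose that $0<\Delta\le\varepsilon\le1/4$, $F(s)-\varepsilon s^2$ is convex, the minimizer $s^*$ lies in $[-1,1]$, and $|\tilde F-F|\le\Delta^5$ at the evaluated points. Then the search returns a point within $8\Delta$ of $s^*$ after $O((\ln\ln(1/\Delta))^2)$ evaluations. The constant depends only on the family.*

**Proof.** If $|s-s^*|>\Delta$, the two exact values in a test differ by at least $4\varepsilon\Delta^2>2\Delta^5$, and the one nearer to $s^*$ is smaller. Thus $s^*$ always remains in the bracket.

Apply Lemma 1 to the functions $\psi_\pm(t)=F(s^*\pm t)-F(s^*)$, and denote the exceptional sets by $S_\pm(\delta)$. Consider an admissible $\tau$ such that $5\ell\notin S_+(\tau^4)\cup S_-(\tau^4)$, and let $p_\pm\in\mathcal P$ be exponents that witness this. We claim that some prediction satisfies

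$$|\hat s-s^*|=O(\tau^2)\ell \tag{2.3}$$

if $\tau$ is below a threshold depending only on $\mathcal P$.

On either side of $s^*$, use the variable $\sigma=|s-s^*|/(5\ell)$ and the values $(F-F(s^*))/\psi_\pm(5\ell)$. The first two predictions transform accordingly. Since $\psi_\pm(5\ell)\ge25\varepsilon\ell^2$, the normalized evaluation error is at most $\Delta^4/(25\ell^2)\le\tau^4$. Omitting the sign, we obtain

$$F_i=\sigma_i^p+O(\tau^4),\qquad D_i=p\sigma_i^{p-1}+O(\tau^2),\qquad \sigma_i=\sigma_1+\frac{i-1}5,\quad \sigma_1\in\Big[\frac15,\frac25\Big].$$

Suppose that $p>1$ on one side. Without the error terms, (2.2) has the solution $(0,1/p,0)$. Its matrix is nonsingular, because a nontrivial combination of $1,\sigma^{p-1},\sigma^p$ has at most two positive zeros. By compactness, the inverse is uniformly bounded. Hence $\zeta_2/\zeta_1=O(\tau^2)$ in the normalized variable, which is (2.3).

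If $p_+=p_-=1$, the two lines have the values $F(s^*)+O(\tau^2)\psi_\pm(5\ell)$ at $s^*$ and the slopes $\pm(1+O(\tau^2))\psi_\pm(5\ell)/(5\ell)$. Their intersection satisfies (2.3). This proves the claim.

Choose $j_0$ so that the claim gives $|\hat s-s^*|\le\tau_j\ell/16$ for $j\ge j_0$. Since $\Delta\le\tau_j\ell/8$, step 3 then leaves a bracket of length at most $\tau_j\ell/2+2\Delta\le\tau_j\ell$.

Define the gain of a cycle as $\log_2(\ell/\ell_{\rm new})$. The midpoint test makes it larger than $1/2$. Assign to each cycle except the last the least $j\ge j_0$ for which its gain is below $2^j$. Its gain is then at least $2^{j-j_0-1}$. Moreover, either $16\Delta<\ell<8\Delta/\tau_j$, or $5\ell\in S_+(\tau_j^4)\cup S_-(\tau_j^4)$. Thus $\log_2\ell$ lies in one of $2K+1$ fixed intervals of length at most $4K2^j$.

It follows that the number of cycles assigned to $j$ is bounded independently of $j$ and $\Delta$. Only $O(\ln\ln(1/\Delta))$ values of $j$ occur, and each cycle uses $O(\ln\ln(1/\Delta))$ evaluations. $\square$

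We pass to several variables by the usual nesting of one-dimensional searches. Given a convex $\varphi:\mathbb R^\nu\to\mathbb R$ and $\varepsilon\in(0,1/4]$, put

$$\varphi_\nu(w)=\varphi(w)+\sum_{i=1}^\nu\big(\varepsilon w_i^2+\varepsilon^{-1}\max\{0,|w_i|-1\}\big),$$

$$\varphi_{i-1}(w_1,\dots,w_{i-1})=\min_{|w_i|\le1}\varphi_i(w_1,\dots,w_i),\qquad \Delta_1=\varepsilon^2,\quad\Delta_{i+1}=\Delta_i^6 .$$

The function $\varphi_\nu$ is evaluated directly. An approximate value of $\varphi_{i-1}$ is the value returned by the search in $w_i$ with tolerance $\Delta_i$, applied to the approximate values of $\varphi_i$. The resulting approximation of $\varphi_0$ equals $\varphi_\nu(w^\varepsilon)$ for a computed point $w^\varepsilon\in Q:=[-1,1]^\nu$. The midpoint tests ensure termination for every $\varepsilon$.

**Theorem 1.** *Let $\varphi:\mathbb R^\nu\to\mathbb R$ be convex and subanalytic, and let $w^*$ be its minimizer over $Q$ of least norm. Then there is $\gamma>0$ such that, as $\varepsilon\to0$, the scheme uses $O((\ln\ln(1/\varepsilon))^{2\nu})$ values of $\varphi$, all in $[-8,8]^\nu$, and*

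$$\varphi(w^\varepsilon)-\varphi(w^*)=O(\varepsilon),\qquad\|w^\varepsilon-w^*\|=O(\varepsilon^\gamma).$$

**Proof.** Let $\Lambda$ be a Lipschitz constant of $\varphi$ on $[-8,8]^\nu$, and let $\varepsilon^{-1}>\Lambda$. The functions $F=\varphi_i(w_1,\dots,w_{i-1},\cdot)$ form a subanalytic family with the parameters $i$, $\varepsilon$, and $w_1,\dots,w_{i-1}\in[-8,8]$. Each $F(s)-\varepsilon s^2$ is convex. The term with $\varepsilon^{-1}$ places the minimizer of $F$ in $[-1,1]$, where $F$ has the Lipschitz constant $\Lambda+1$.

Let $e_i$ bound the evaluation error for $\varphi_i$, with $e_\nu=0$. If $e_i\le\Delta_i^5$, Lemma 2 allows us to take $e_{i-1}=e_i+8(\Lambda+1)\Delta_i$. For small $\varepsilon$, downward induction gives

$$e_i\le16(\Lambda+1)\Delta_i^6\le\Delta_i^5\quad(i\ge1),\qquad e_0=O(\varepsilon^2).$$

Multiplying the $\nu$ bounds from Lemma 2 gives the number of evaluations.

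Let $w(\varepsilon)$ minimize $\varphi+\varepsilon\|\cdot\|^2$ over $Q$. The bound on $e_0$ gives the estimate for the values and, by strong convexity, $\|w^\varepsilon-w(\varepsilon)\|=O(\sqrt\varepsilon)$. Comparison with $w^*$ shows that $\|w(\varepsilon)\|\le\|w^*\|$ and $\varphi(w(\varepsilon))\to\varphi(w^*)$. Hence $w(\varepsilon)\to w^*$. This curve is subanalytic, so (S3) gives a power rate. $\square$

## 3. CONVERGENCE OF THE MULTIPLIER METHOD WITH DUAL SEARCH

Let $f,h,g$ be continuous and subanalytic on $X$, and assume (1.6). By (1.4), $L_c(x,v)\le f(x)$ for every feasible $x$ and every $v$. Thus $\bar x$ belongs to the set $X^*$ of solutions of (1.1) within $X$. The dual function

$$d(v)=\min_{x\in X}L_c(x,v)$$

is finite, concave, and subanalytic, and $\max d=d(\bar y)=f(\bar x)$. Each value of $d$ costs one subproblem.

Let $\|y^0-\bar y\|_\infty\le1$; any other prescribed radius can be handled by rescaling $w$. A *round* with accuracy $\varepsilon$ applies the scheme of Section 2 to $\varphi(w)=-d(y^0+w)$. It then makes one multiplier step from $v=y^0+w^\varepsilon$ with the penalty $2c$, minimizing over $X$. Denote the result by $(x,y)$, and put $u=(y-v)/(2c)$.

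The point $y^*=y^0+w^*$ maximizes $d$. By Theorem 1, $f(\bar x)-d(v)=O(\varepsilon)$ and $\|v-y^*\|=O(\varepsilon^\gamma)$. From (1.4),

$$f(\bar x)\ge L_{2c}(x,v)=f(x)+\langle v,u\rangle+c\|u\|^2\ge d(v)+\frac c2\|u\|^2 .$$

Consequently, $\|u\|=O(\sqrt\varepsilon)$ and $f(x)\le f(\bar x)+O(\sqrt\varepsilon)$. The constraint violation at $x$ is at most $\|u\|$. Apply (S4) to

$$\max\{0,f-f(\bar x)\}+\|h\|+\|\max\{0,g\}\|,$$

whose zero set in $X$ is $X^*$. After decreasing $\gamma$, we obtain

$$\operatorname{dist}(x,X^*)+\|y-y^*\|=O(\varepsilon^\gamma). \tag{3.1}$$

Now perform rounds $r=1,2,\dots$ with $\varepsilon_r=\exp(-\exp(2^r))$. The first $r$ rounds use $O(2^{2\nu r})$ subproblems. If $r$ is the last round completed after $k$ subproblems, then $k=O(2^{2\nu(r+1)})$. Hence $2^r\ge\beta'k^{1/(2\nu)}$ for some $\beta'>0$. Substitution into (3.1) proves the following theorem.

**Theorem 2.** *Let $f,h,g$ be continuous and subanalytic on a closed ball $X$, let (1.6) hold, and let $\|y^0-\bar y\|_\infty\le1$. Denote by $(x^k,y^k)$ the output of the last round completed after $k$ subproblems. Each subproblem is minimized over $X$ with the penalty $c$ or $2c$ and a multiplier estimate in $y^0+[-8,8]^\nu$.*

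*Then there are $\beta>0$ and a vector $y^*$ satisfying (1.6) in place of $\bar y$ such that, for all large $k$,*

$$\operatorname{dist}(x^k,X^*)+\|y^k-y^*\|\le\exp\big(-\exp(\beta k^{1/(2\nu)})\big).$$

*In particular, the convergence is R-superlinear in the number of subproblems.*

If the data are differentiable and $\bar x\in\operatorname{int}X$, then $y^*\in M$. Indeed, $\bar x$ minimizes $L_c(\cdot,y^*)$ over $X$, and the minimum in (1.4) is attained at $u=0$.

Condition (1.6) is also necessary in the following sense. Suppose that minimizers $x^k$ of $L_{c_k}(\cdot,v^k)$ over $X$, with $c_k\le c$, tend to $\bar x$, that the corresponding $u^k$ tend to zero, and that $v^k\to\bar y$. Passing to the limit in $L_c(x,v^k)\ge f(x^k)+\langle v^k,u^k\rangle$ gives (1.6).

As an example, consider $x^4\to\min$, $x^3=0$, on $X=[-1,1]$. Every multiplier is critical, but (1.6) holds with $\bar y=0$. For small $\lambda^0\ne0$, the classical method with a fixed penalty and minimization over $X$ gives

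$$\lambda^k=\lambda^{k+1}+\frac{27c}{64}(\lambda^{k+1})^3,\qquad x^{k+1}=-\frac34\lambda^{k+1}.$$

Its error is of order $k^{-1/2}$, whereas Theorem 2 gives $\exp(-\exp(\beta\sqrt k))$.

## 4. LOCAL CONVERGENCE OF THE MULTIPLIER METHOD WITH REUSED STEPS

In this section, the derivatives are Lipschitzian near $\bar x$, and (1.3) holds. Subanalyticity is not assumed. Write $z=(x,y)$, $\bar z=(\bar x,\bar y)$, and $\rho_k=\rho(z^k)$.

Given $z^0$, put $v^0=y^0$ and $d^0=0$. Iteration $k$ finds $z^{k+1}$ such that

$$y^{k+1}=P_Y(v^k+c_kG(x^{k+1})),\quad\|\nabla L(z^{k+1})\|\le\theta_{k+1}\rho_{k+1},\quad\|z^{k+1}-z^k\|\le\delta, \tag{4.1}$$

where $\theta_{k+1}\in[0,1]$. The last inequality is the localization condition of [3]. The method stops if $\rho_{k+1}=0$. For $k\ge1$, we set

$$v^k=y^k+\rho_kd^{j(k)},\qquad j(k)\in\{0,\dots,k-1\},\qquad d^j=\frac{y^{j+1}-y^j}{\rho_j}\quad(j\ge1). \tag{4.2}$$

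The choice $j(k)\equiv0$ gives the classical method. To accelerate it, we look for an earlier iterate that resembles the current one up to scale. Put

$$a_i^k=\frac{G_i(x^k)}{\rho_k+|G_i(x^k)|},\qquad \omega(j,k)=\|a^k-a^j\|+\Big\|\min\Big\{0,\frac{\mu^k}{\rho_k}-\frac{\mu^j}{\rho_j}\Big\}\Big\|,$$

$$j(k)\in\operatorname*{Argmin}_{1\le j<k}\Big(\omega(j,k)+\frac1j\Big),\qquad k\ge2. \tag{4.3}$$

We first collect three preliminary facts. By the mean-value theorem and the upper semicontinuity of the Clarke differential [1, Section 2.6], for $x,x'\to\bar x$ and $y\to\bar y$ there are $H\in\mathcal H$ such that

$$\nabla L(x,y)-\nabla L(x',y)=H(x-x')+o(\|x-x'\|). \tag{4.4}$$

By Hoffman's error bound for linear systems, there is $\chi>0$ such that, for all $y$,

$$\operatorname{dist}(y,M)\le\chi\big(\|J^{\mathrm T}(y-\bar y)\|+\|\min\{0,\mu\}\|+\|(\mu_i)_{i\notin A}\|\big). \tag{4.5}$$

Finally, let $J_A$ consist of the rows of $J$ for the equalities and the active inequalities. There is $\gamma>0$ such that

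$$\gamma\|\xi\|\le\|J_A\xi\|+\operatorname{dist}(-H\xi,C^\circ)\quad\forall\xi,\ \forall H\in\mathcal H. \tag{4.6}$$

Indeed, if the right-hand side vanishes, then $\pm\xi\in C$, so $\langle H\xi,\xi\rangle=0$ and $\xi=0$ by (1.3). Compactness gives (4.6).

The next lemma concerns a single step. Its first estimate is known [18], and closely related solvability results appear in [4–6]. We include the proofs in the form needed here.

**Lemma 3.** *There are $\kappa>0$ and $\bar c\ge2$ with the following properties, uniformly in $c\ge\bar c$.*

*(a) If $z$ and $v$ are close enough to $\bar z$ and $\bar y$, (1.5) holds, and $\|\nabla L(z)\|\le\rho(z)$, then $\mu_i=0$ for $i\notin A$ and*

$$\|x-\bar x\|+\operatorname{dist}(y,M)\le\kappa\rho(z),\qquad c\rho(z)\le\|y-v\|\le2\operatorname{dist}(v,M). \tag{4.7}$$

*(b) If (1.2) holds or $A_0=\varnothing$, then, for every $v$ close enough to $\bar y$, there is $z$ satisfying (1.5), $\nabla L(z)=0$, and $\|z-\bar z\|=O(\|v-\bar y\|)$.*

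**Proof.** (a) Suppose that the estimate $\|x-\bar x\|=O(\rho(z))$ fails. Then there are points $z\to\bar z$ with $t=\|x-\bar x\|>0$, $\rho(z)=o(t)$, and $(x-\bar x)/t\to\xi$. We may assume that $I=\{i\mid\mu_i>-g_i(x)\}$ is constant, so that $A_+\subset I\subset A$.

The quantities $h(x)$, $\max\{0,g(x)\}$, $g_i(x)$ for $i\in I$, and $\mu_i$ for $i\notin I$ are all $o(t)$. Hence $\xi\in C$ and $g_i'(\bar x)\xi=0$ for $i\in I$. By (4.4), along a subsequence, $J^{\mathrm T}(y-\bar y)/t\to-H\xi$ for some $H\in\mathcal H$. Linear images of polyhedral cones are closed, so $-H\xi=J^{\mathrm T}\eta$ for some $\eta\in T$ whose $\mu$-part is supported in $I$. Then $\langle H\xi,\xi\rangle=0$, contrary to (1.3).

Since $J^{\mathrm T}(y-\bar y)=\nabla L(\bar x,y)=O(\rho(z))$, the first estimate in (4.7) now follows from (4.5).

Put $u=(y-v)/c$. By (1.5), $G(x)-u$ is normal to $Y$ at $y$. As $u$ is small, $\mu_i=0$ for $i\notin A$. Also $y=P_Y(y+G(x)-u)$, so $\rho(z)\le\|u\|$. For $\hat y=P_M(v)$, we have $\langle G(\bar x),y-\hat y\rangle=0$, and therefore

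$$\langle u,y-\hat y\rangle\le\langle G(x),y-\hat y\rangle=\langle x-\bar x,J^{\mathrm T}(y-\hat y)\rangle+O(\|x-\bar x\|^2)\le K_0\|u\|^2$$

with $K_0$ independent of $c$. Thus

$$c\|u\|^2=\langle u,y-v\rangle\le K_0\|u\|^2+\|u\|\operatorname{dist}(v,M),$$

and it suffices to take $\bar c\ge2K_0$.

(b) Assume (1.2). We first show that, for some $c_0,\sigma>0$ and some ball $X$ centered at $\bar x$,

$$L_{c_0}(x,\bar y)\ge f(\bar x)+\sigma\|x-\bar x\|^2\quad\forall x\in X. \tag{4.8}$$

Otherwise, there are $x^i$ with $t_i=\|x^i-\bar x\|\le1/i$, and vectors $u^i$ admissible in (1.4), such that

$$L(x^i,\bar y)-f(\bar x)+\langle\bar\mu,u_g^i-g(x^i)\rangle+\frac i2\|u^i\|^2<\frac{t_i^2}i .$$

Here $L(x^i,\bar y)-f(\bar x)=O(t_i^2)$, and the other two terms on the left are nonnegative. Hence $t_i>0$, $u^i=o(t_i)$, and $\langle\bar\mu,u^i_g-g(x^i)\rangle=O(t_i^2)$. Every limit $\xi$ of $(x^i-\bar x)/t_i$ therefore lies in $C$. Integrating (4.4) along the segment from $\bar x$ to $x^i$ gives, along the corresponding subsequence,

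$$\liminf\frac{L(x^i,\bar y)-f(\bar x)}{t_i^2}\ge\frac12\min_{H\in\mathcal H}\langle H\xi,\xi\rangle>0,$$

a contradiction.

For $c\ge2c_0$, let $x$ minimize $L_c(\cdot,v)$ over $X$, and let $u$ be the corresponding minimizer in (1.4). From $L_c(x,v)\le f(\bar x)$ and (4.8),

$$\sigma\|x-\bar x\|^2+\frac c4\|u\|^2\le\|v-\bar y\|\,\|u\|.$$

Thus $\|y-v\|=c\|u\|\le4\|v-\bar y\|$ and $\|x-\bar x\|=O(\|v-\bar y\|)$. In particular, $x$ is interior to $X$ and hence stationary.

Now assume that $A_0=\varnothing$, so that $T$ is a subspace. Let $E=T\cap\ker J^{\mathrm T}$, and let $W$ be its orthogonal complement in $T$. On $\mathbb R^n\times W\times E$, define

$$\Theta(x,w,e)=(\nabla L(x,\bar y+w+e),\,P_WG(x),\,e).$$

The elements of its Clarke differential at $(\bar x,0,0)$ have the form $(\xi,w,e)\mapsto(H\xi+J^{\mathrm T}w,P_WJ\xi,e)$ with $H\in\mathcal H$. A vector in the kernel has $e=0$, $J_A\xi=0$, and $-H\xi\in C^\circ$. By (4.6), $\xi=0$, and then $w\in W\cap E=\{0\}$.

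By Clarke's inverse function theorem [1, Section 7.1], $\Theta$ has a Lipschitzian local inverse. Write $(x,w,e)=\Theta^{-1}(0,u,e)$ for $u\in W$. Since $\Theta(\bar x,0,e)=(0,0,e)$, we have $\|x-\bar x\|+\|w\|=O(\|u\|)$ and $P_EG(x)=O(\|u\|^2)$.

Put $\varepsilon=\|v-\bar y\|$. For large $c$ and all $\varepsilon$ below a threshold independent of $c$, the continuous mapping

$$(u,e)\mapsto\big(c^{-1}(w-P_W(v-\bar y)),\ P_E(v-\bar y)+cP_EG(x)\big)$$

takes the set $\{\|u\|\le2\varepsilon/c,\ \|e\|\le2\varepsilon\}$ into itself. At a Brouwer fixed point, $y=\bar y+w+e$ satisfies $y=P_T(v+cG(x))$. The active $\mu$-components of $y$ are positive, and the inactive components of $v+cG(x)$ are negative. Hence (1.5) holds. $\square$

When the multiplier is not unique, repeating old steps could make the vectors $d^k$ grow along $M$. The next lemma excludes this. Its idea is related to boundedness results for products of projections [19] and to the norms used for the Skorokhod problem [20].

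**Lemma 4.** *Let $E$ be a subspace of $\mathbb R^\nu$, and let $R>0$. There is a function $V$ with Lipschitz constant 1 such that $V(d)\ge\|P_Ed\|$ for all $d$, and $V(d)\le V(d-w-s)$ whenever $\operatorname{dist}(d,E)\le R$, $w\in E^\perp$, and $s_id_i\le0$ for all $i$.*

**Proof.** For $I\subset\{1,\dots,\nu\}$, let $P_I$ be the projector onto $\{\eta\in E\mid\eta_i=0\ \forall i\in I\}$. Let $\alpha>0$ be a lower bound for the nonzero numbers $\|P_Ie^i\|$, where $e^i$ are the coordinate vectors. Put

$$b_0=0,\qquad b_{r+1}=b_r+1+\frac{(R+\sqrt{b_r})^2}{\alpha^2},\qquad V(d)=\max_I\big(\|P_Id\|^2+b_{|I|}\big)^{1/2}.$$

Only the last assertion needs proof. Let $I$ attain the maximum for $d$, and put $r=|I|$ and $p=P_Id$. Comparison with $I=\varnothing$ gives $\|P_Ed-p\|^2\le b_r$. Hence $\|d-p\|\le R+\sqrt{b_r}$.

If $p_i\ne0$, then $P_Ie^i\ne0$, and comparison with $I\cup\{i\}$ gives $p_i^2/\|P_Ie^i\|^2\ge b_{r+1}-b_r$. Thus $|p_i|>\|d-p\|$, so $p_i$ and $d_i$ have the same sign. It follows that $\langle p,s\rangle\le0$ and $\langle p,P_I(d-w-s)\rangle\ge\|p\|^2$. Therefore $\|P_I(d-w-s)\|\ge\|p\|$. $\square$

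We now analyze the iterations, first for arbitrary $j(k)$. Apply Lemma 4 with

$$E=\{\eta=(\lambda,\mu)\mid J^{\mathrm T}\eta=0,\ \mu_i=0\ \forall i\notin A\},\qquad R=2\kappa,$$

and note that $M-M\subset E$. Put $D=V(0)+1+R$, and increase $\bar c$ so that $\bar c\ge\max\{4(\kappa+D),\,4\chi\kappa\|J\|\}$. Choose $\delta$ so that, within distance $2\delta$ of $\bar z$ and $\bar y$, Lemma 3(a) applies and the remainder in (4.4) is at most $\frac\gamma2\|x-x'\|$.

Let $\varepsilon=\|z^0-\bar z\|$ be small. By (4.7), $\|y^1-y^0\|\le2\varepsilon$ and $\rho_1\le\varepsilon$. We prove by induction on $k\ge1$ that

$$\rho_{k+1}\le\frac{2(\kappa+D)}{c_k}\rho_k\le\frac{\rho_k}2,\qquad V(d^k)\le V(0)+K_1\sum_{i=1}^k\rho_i,\qquad\|d^k\|\le D, \tag{4.9}$$

where $K_1$ does not depend on $k$, $\varepsilon$, or the penalties.

Assume (4.9) for the smaller indices. Then $\sum_{i=1}^k\rho_i\le2\varepsilon$, and $z^k-\bar z$ and $v^k-\bar y$ are $O(\varepsilon)$ uniformly in $k$. Thus Lemma 3(a) applies to $z^{k+1}$. Under the assumptions of Lemma 3(b), an exact step satisfying (4.1) exists. Since $\operatorname{dist}(v^k,M)\le(\kappa+D)\rho_k$, the first relation in (4.9) follows from (4.7). We also have

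$$\operatorname{dist}(d^k,E)\le\kappa(\rho_k+\rho_{k+1})/\rho_k\le R .$$

By (4.1), $y^{k+1}-v^k=c_kG(x^{k+1})+\rho_ks$. Here $s$ has zero $\lambda$-part and a nonnegative $\mu$-part that vanishes wherever $\mu^{k+1}_i>0$. As $\mu^k\ge0$, this implies $s_id_i^k\le0$ for all $i$. Expanding $G$ at $\bar x$, we obtain

$$d^k=d^{j(k)}+w+s+b,\qquad w=\frac{c_k}{\rho_k}\big(G(\bar x)+J(x^{k+1}-\bar x)\big)\in E^\perp,\qquad b=O\Big(\frac{c_k\rho_{k+1}^2}{\rho_k}\Big).$$

The first relation in (4.9) gives $\|b\|\le K_1\rho_k$. By Lemma 4, $V(d^k)\le V(d^{j(k)})+K_1\rho_k$, which proves the second relation. If $2K_1\varepsilon\le1$, then $\|d^k\|\le V(d^k)+R\le D$. This completes the induction.

If the method stops, then its last iterate lies in $\{\bar x\}\times M$ by (4.7). Otherwise, $z^k\to z^*=(\bar x,y^*)$ with $y^*\in M$. Since $\rho$ is Lipschitzian and $\rho(z^*)=0$,

$$\|z^k-z^*\|\le(\kappa+2D)\rho_k,\qquad\rho_k=O(\|z^k-z^*\|). \tag{4.10}$$

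Together with (4.9), this gives $\|z^{k+1}-z^*\|\le(K/c_k)\|z^k-z^*\|$. The constant $K$ does not change when $\bar c$ is increased, so we may assume that $\bar c\ge2K$.

It remains to examine rule (4.3). Suppose that $\theta_k\to0$ and that $f',h',g'$ are directionally differentiable at $\bar x$.

The minimum in (4.3) tends to zero. Indeed, every subsequence has a further subsequence along which $a^k$ converges and each component of $\mu^k/\rho_k$ either converges or increases to infinity. For two late members $j<k$ of it, $\omega(j,k)+1/j$ is arbitrarily small. Consequently, writing $j=j(k)$, we have $j\to\infty$ and $\omega(j,k)\to0$.

Put

$$\tau=\frac{\rho_k}{\rho_j},\qquad x'=\bar x+\tau(x^j-\bar x),\qquad\xi=x^k-x',\qquad\eta=y^k-\bar y-\tau(y^j-\bar y).$$

For the equalities and the active inequalities, the ratios $G_i(x^k)/\rho_k$ are bounded. Hence $\omega(j,k)\to0$ yields $G_i(x^k)-\tau G_i(x^j)=o(\rho_k)$ for these components. It also yields $\min\{0,\mu^k-\tau\mu^j\}=o(\rho_k)$. Therefore,

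$$J_A\xi=o(\rho_k),\qquad\operatorname{dist}(\eta,T)=o(\rho_k). \tag{4.11}$$

The mapping $\Psi=\nabla L(\cdot,y^*)$ is Lipschitzian, directionally differentiable at $\bar x$, and vanishes there. Thus $\Psi(x)=\Psi'(\bar x;x-\bar x)+o(\|x-\bar x\|)$. Positive homogeneity of the directional derivative gives $\Psi(x')=\tau\Psi(x^j)+o(\rho_k)$.

By (4.1), (4.10), and the equality $J^{\mathrm T}(y^*-\bar y)=0$, we have $\Psi(x^i)+J^{\mathrm T}(y^i-\bar y)=o(\rho_i)$ as $i\to\infty$. Using this for $i=k$ and $i=j$, we find that

$$\Psi(x^k)-\Psi(x')+J^{\mathrm T}\eta=o(\rho_k). \tag{4.12}$$

By (4.4), (4.11), and (4.12), some $H\in\mathcal H$ satisfies $\operatorname{dist}(-H\xi,C^\circ)\le\frac\gamma2\|\xi\|+o(\rho_k)$. Then (4.6) gives $\xi=o(\rho_k)$, and (4.12) gives $J^{\mathrm T}\eta=o(\rho_k)$.

Finally, $v^k-\bar y=\eta+\tau(y^{j+1}-\bar y)$. The $\mu$-part of $v^k$ vanishes outside $A$ and is bounded below by $\mu^k-\tau\mu^j$. Thus (4.5) and (4.7) imply

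$$\operatorname{dist}(v^k,M)\le\chi\kappa\|J\|\,\tau\rho_{j+1}+o(\rho_k).$$

For the bounded sequence $q_k=\rho_{k+1}/\rho_k$, (4.7) and the choice of $\bar c$ now give

$$q_k\le\tfrac12q_{j(k)}+o(1).$$

Since $j(k)\to\infty$, we conclude that $q_k\to0$. In view of (4.10), we have proved the following theorem.

**Theorem 3.** *Let $f,h,g$ have Lipschitzian derivatives near a stationary point $\bar x$ of (1.1), and let $\bar y$ be a multiplier satisfying (1.3). Then there are $K>0$, $\bar c\ge2K$, and $\delta>0$ such that the following holds for every $z^0$ close enough to $(\bar x,\bar y)$, every $\{c_k\}\subset[\bar c,\infty)$, and every $\{\theta_k\}\subset[0,1]$.*

*(a) If (1.2) holds or $A_0=\varnothing$, then every iteration (4.1), (4.2) can be carried out, even with $\theta_{k+1}=0$. If the method stops, it does so in $\{\bar x\}\times M$.*

*(b) For any choice of $j(k)$, every infinite sequence satisfying (4.1), (4.2) converges to a point $z^*\in\{\bar x\}\times M$, and*

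$$\|z^{k+1}-z^*\|\le\frac K{c_k}\|z^k-z^*\|,\qquad k\ge1 .$$

*(c) If, in addition, $f',h',g'$ are directionally differentiable at $\bar x$, $\theta_k\to0$, and $j(k)$ is chosen by (4.3), then*

$$\|z^{k+1}-z^*\|=o(\|z^k-z^*\|).$$

*In particular, this holds for a constant penalty parameter.*

For $j(k)\equiv0$, assertions (a) and (b) are essentially known from [5, 6] and contain the rate estimates of [3, Theorem 2]. The new assertions are their validity for all rules (4.2), and (c). The latter covers twice differentiable data as well as piecewise smooth or semismooth derivatives.

## 5. LOWER BOUND FOR PROBLEMS WITH LIPSCHITZIAN DERIVATIVES

Consider the problems

$$f(x)\to\min,\qquad x=0, \tag{5.1}$$

where $x\in\mathbb R$, $f'$ is Lipschitzian, and $1/2\le f''\le3/2$ almost everywhere. They satisfy all the assumptions of [3, Theorem 2].

By a *rule* we mean any deterministic choice of $v^k\in\mathbb R$ and $c_k>0$ from the previous subproblem solutions $x^1,\dots,x^k$ and the germs of $f$ at these points. The next point $x^{k+1}$ minimizes $L_{c_k}(\cdot,v^k)$. We use the resisting oracle technique of [21].

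Let $b$ be the even continuous piecewise linear function with nodes

$$b(0)=b(1/7)=1/7,\qquad b(5/7)=-1/7,\qquad b(t)=0\quad(t\ge1).$$

Then $|b'|\le1/2$, and $B(t)=\int_0^tb$ vanishes for $|t|\ge1$. Fix $r_0\in(0,1]$, and put $f_0(x)=x^2/2$ and $a_0=0$.

Suppose that $f_k'(x)=x+a_k$ on $[-r_k,r_k]$ and that the first $k$ solutions for $f_k$ lie outside this interval. The rule determines $v^k$ and $c_k$. Choose $\sigma_k=\pm1$ so that $a_{k+1}=a_k+\sigma_kr_k/7$ satisfies $|a_{k+1}+v^k|\ge r_k/7$, and put

$$f_{k+1}(x)=f_k(x)+\sigma_kr_k^2B(x/r_k),\qquad r_{k+1}=\frac{r_k}{8(1+c_k)} .$$

The added terms have nonzero second derivatives only on the disjoint sets $r_k/7\le|x|\le r_k$. Hence all the $f_k$ and their $C^1$ limit $f$ belong to the class (5.1). The modification at step $k$ leaves the earlier solutions and germs unchanged, because the subproblems are strongly convex.

On $[-r_{k+1},r_{k+1}]$, the derivative of the new subproblem objective is $(1+c_k)x+a_{k+1}+v^k$, which does not vanish. Thus $|x^{k+1}|>r_{k+1}$, and the induction continues. The rule generates the same sequence for $f$. The multiplier $-f'(0)$ has modulus at most $\sum_kr_k/7<r_0$. We arrive at the last theorem.

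**Theorem 4.** *For every rule and every $r_0\in(0,1]$, there is a problem (5.1) whose multiplier lies within $r_0$ of zero and for which*

$$|x^k-\bar x|>r_0\prod_{i=0}^{k-1}\frac1{8(1+c_i)},\qquad k\ge1 .$$

*In particular, if $\{c_k\}$ is bounded, the convergence is not even R-superlinear.*

The same construction works if the subproblems are minimized over $[-1,1]$. Thus the factor $K/c_k$ in Theorem 3(b) has the best possible order for Lipschitzian derivatives, and Theorems 2 and 3(c) need some additional structure of the kind assumed.

The two positive results have different costs. Theorem 3 needs only one approximate stationary point per iteration, but it requires noncriticality, stores the previous iterates, and gives no explicit superlinear rate. Theorem 2 needs no regularity beyond (1.6) and gives an explicit rate, but it requires minimization over $X$, and its bound deteriorates rapidly with the number of constraints. We do not know whether the exponent $2\nu$ in Theorem 1 can be made independent of $\nu$.
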